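# Optimal collocation points for the consistent PINN loss of parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistent PINN loss of Mishra and Khan measures the residual of the heat equation in a discrete $L^2(0,T;L^\gamma(\Omega))$ norm on a tensor grid. We ask how many points a loss of this form needs when its points, weights and grouping are all free. For the model classes $B^\theta_{p'q'}(0,T;B^s_{pq}(\Omega))$ we determine the exact order, apart from a logarithmic factor on one hypersurface of parameters, where we show that such a factor can be necessary. Tensor grids are optimal if and only if $p\le\gamma$. For $p>\gamma$, drawing new random points on every time level saves a power of the accuracy and is optimal. We also identify exactly when the loss can reach the exponent of optimal recovery.

## 1. Introduction

Collocation methods for parabolic equations, including physics-informed neural networks (PINNs), judge a candidate solution by finitely many values of its residual. Their accuracy depends on how these values are combined and on where they are taken. We study the second issue for the heat equation on $\Omega_T=\Omega\times(0,T]$, with $\Omega=(0,1)^d$, $d\ge2$ and $T=1$:
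$$
u_t-\Delta u=f\ \text{ in }\Omega_T,\qquad u=g\ \text{ on }\partial\Omega\times(0,T],\qquad u(\cdot,0)=u_0. \tag{1.1}
$$
Mishra and Khan [11] measure the interior residual $\mathcal Rv=f+\Delta v-v_t$ by
$$
\Bigg[\frac1{\hat m}\sum_{j=1}^{\hat m}\Bigg(\frac1{\tilde m}\sum_{i=1}^{\tilde m}|\mathcal Rv(x_i,t_j)|^\gamma\Bigg)^{2/\gamma}\Bigg]^{1/2}, \tag{1.2}
$$
where $\gamma<2$ and $L^\gamma(\Omega)\hookrightarrow H^{-1}(\Omega)$. Their model classes have dominating mixed smoothness in space and time, and tensor grids are wasteful for recovering such functions. Are they also wasteful in the loss (1.2), and if so, where should the points be placed?

### 1.1. Literature survey

Consistent PINNs were introduced for elliptic problems by Bonito, DeVore, Petrova and Siegel [2]. There a uniform grid discretizes the $L^\gamma$ norm up to the optimal recovery error, so moving the points cannot improve the order. The parabolic loss (1.2) is from [11]. The first version of that paper states the remainder as a product $\tilde m^{-s/d}\hat m^{-\theta}$. Functions of $x$ alone and of $t$ alone show that the two terms must be added, as they are in the interpolation estimates of the revised version. We use no estimate from [11].

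Recovery of functions with mixed smoothness goes back to Smolyak [14]; see [7]. Discretization of unmixed $L^p$ norms is surveyed in [8]. For $1\le p\le2$, a nearly linear number of weighted points suffices on every finite-dimensional subspace [3, 5]. Kolomoitsev and Tikhonov [9] derive discretization theorems in general function lattices from Bernstein inequalities. Sites that change between time levels occur in [15], for noisy data and a different loss. We know of no earlier work that optimizes the points in (1.2).

### 1.2. Principal contributions

Put
$$
a=\frac sd,\qquad A=a+\frac1\gamma-\frac1p,\qquad b=\theta-\Big(\frac1{p'}-\frac12\Big)_+,\qquad \kappa=1-\frac{\gamma A}{2a}. \tag{1.3}
$$
We show that the least number of points for which a loss of the form (1.2) is consistent to accuracy $\varepsilon$ has order $\varepsilon^{-\nu}$, where
$$
\nu=\max\Big\{\frac1A+\frac1b,\ \ \frac1a+\frac\kappa b,\ \ \frac1a\Big\}. \tag{1.4}
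$$
Logarithmic corrections occur only when $\kappa=0$. The lower bound allows arbitrary points, weights and overlapping groups. The upper bound uses equal weights.

For the upper bound we compare level sets with those of a net in the uniform norm. This technique is taken from Bourgain, Lindenstrauss and Milman [3] and Dai et al. [4]. The additional difficulty in a mixed norm is that a function may concentrate on the points of a few time levels. This effect produces the term $\kappa/b$.

### 1.3. Outline of paper

Section 2 defines the spaces and the losses, and Section 3 gives multilevel estimates. Section 4 contains the main theorem and its lower bounds. Section 5 analyzes the random construction and derives error control. Section 6 concludes, and the appendix constructs the nets.

## 2. Function spaces and numerical framework

### 2.1. Function spaces

Let $\gamma=2d/(d+2)$ if $d\ge3$, and fix any $\gamma\in(1,2)$ if $d=2$. Then
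$$
X:=L^2(0,1;L^\gamma(\Omega))\hookrightarrow Y:=L^2(0,1;H^{-1}(\Omega)).
$$
Let $1\le p,q,p',q'\le\infty$, $s>d/p$ and $\theta>1/p'$. Primes mark time indices, not conjugate exponents. Fix an integer $r>\max\{s,\theta\}$. With $E=B^s_{pq}(\Omega)$, the model space is
$$
\mathcal B=B^\theta_{p'q'}(0,1;E),\qquad \|f\|_{\mathcal B}=\|f\|_{L^{p'}(E)}+\big\|\big(2^{l\theta}\omega_r(f,2^{-l})_{L^{p'}(E)}\big)_{l\ge0}\big\|_{\ell^{q'}},
$$
where $\omega_r$ is the modulus of smoothness. The norm of $E$ is defined in the same way. We have $\mathcal B\hookrightarrow C([0,1];E)\hookrightarrow C(\overline\Omega_T)$.

In addition to (1.3), we write
$$
\rho=\frac2\gamma,\quad A'=\theta+\frac12-\frac1{p'},\quad \xi=\frac{\gamma A}a,\quad \nu_1=\frac1A+\frac1b,\quad \nu_2=\frac1a+\frac{\kappa_+}b,\quad M=\varepsilon^{-1/A}.
$$
Thus $1<\rho<2$, $\gamma A>1$, $A'>1/2$, $b=\min\{\theta,A'\}$, $\kappa=1-\xi/2$ and $\nu=\max\{\nu_1,\nu_2\}$. If $p>\gamma$, then $A>a$ and $\xi>\gamma$. Throughout, $\varepsilon$ is small and implicit constants do not depend on it.

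### 2.2. Numerical framework

A *rule* consists of distinct sites $z_1,\dots,z_m\in\overline\Omega_T$ and weights $w_{ij}\ge0$, where $j$ runs over any finite set. Its loss is
$$
\Lambda(f)=\Bigg[\sum_j\Bigg(\sum_{i=1}^m w_{ij}|f(z_i)|^\gamma\Bigg)^{\rho}\Bigg]^{1/2}. \tag{2.1}
$$
We call the rule *$(K,\varepsilon)$-consistent* if, for all $f\in\mathcal B$,
$$
\|f\|_Y\le K\big(\Lambda(f)+\varepsilon\|f\|_{\mathcal B}\big), \tag{R}
$$
$$
\Lambda(f)\le K\big(\|f\|_X+\varepsilon\|f\|_{\mathcal B}\big). \tag{E}
$$
Condition (R) makes the loss an error bound. Condition (E) says that it does not overestimate the norm that it discretizes. Proposition 5.3 shows that, up to scaling, these conditions are equivalent to a Céa-type estimate for minimizers. Our constructions satisfy (R) even with $X$ in place of $Y$.

Let $m_K(\varepsilon)$ be the least number of sites of a $(K,\varepsilon)$-consistent rule. Let $m^\otimes_K(\varepsilon)$ be the same minimum over rules whose sites form a product of a set in space and a set in time.

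## 3. Domain decomposition and polynomial approximation

Let $P_k$ be the $L^2$ projection onto piecewise polynomials of degree less than $r$ on the dyadic partition of $\overline\Omega$ into cubes of side $2^{-k}$. Let $P'_l$ be its analogue in time, and put $P_{-1}=P'_{-1}=0$. These projections are uniformly bounded on all Lebesgue and Bochner spaces. We use the Jackson estimates
$$
\|\varphi-P_k\varphi\|_{L^p}\lesssim2^{-ks}\|\varphi\|_E,\qquad \|f-P'_lf\|_{L^{p'}(E)}\lesssim2^{-l\theta}\|f\|_{\mathcal B};
$$
see [6] and, for vector-valued functions, [1].

Set $f_{kl}=(P_k-P_{k-1})(P'_l-P'_{l-1})f$. Expand $f_{kl}$ on each cell in a rescaled copy of one fixed polynomial basis. The coefficients form an array $c^{kl}$ with one row for each of the $2^l$ time intervals and $\asymp2^{kd}$ entries per row. Normalize the basis so that $\sup|f_{kl}|\le\|c^{kl}\|_\infty$.

Write $\|c\|_{\tau',\tau}$ for the $\ell^{\tau'}$ norm of the $\ell^\tau$ norms of the rows. Equivalence of norms on polynomials gives
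$$
\|f_{kl}\|_{L^{\tau'}(L^\tau)}\asymp2^{-kd/\tau-l/\tau'}\|c^{kl}\|_{\tau',\tau}.
$$
Consequently,
$$
\|c^{kl}\|_{2,\gamma}\lesssim2^{kd/\gamma+l/2}\|f\|_X,\qquad \|c^{kl}\|_{p',p}\lesssim2^{kd(1/\gamma-A)+l(1/2-A')}\|f\|_{\mathcal B}. \tag{3.1}
$$
In particular, $f=\sum_{k,l}f_{kl}$ uniformly, and
$$
\|f_{kl}\|_{L^2(L^\infty)}\lesssim2^{kd/\gamma}\min\big\{\|f\|_X,\ 2^{-kdA-lb}\|f\|_{\mathcal B}\big\}. \tag{3.2}
$$

Choose $l_0$ with $L:=r2^{l_0}\asymp\varepsilon^{-1/b}$, and define
$$
t_j=\frac{j-1/2}L,\qquad F=P'_{l_0}f,\qquad [G]_{\tau',\tau}=\Big(\frac1L\sum_{j=1}^L\|G(\cdot,t_j)\|_{L^\tau}^{\tau'}\Big)^{1/\tau'}.
$$
For $\tau=\infty$ we take the supremum over $\overline\Omega$.

**Lemma 3.1.** *We have $[F]_{\tau',\tau}\asymp\|F\|_{L^{\tau'}(L^\tau)}$ and*
$$
\|f-F\|_X+[f-F]_{2,\infty}\lesssim\varepsilon\|f\|_{\mathcal B}.
$$

*Proof.* Each interval of level $l_0$ contains $r$ equally spaced times $t_j$, which gives the equivalence. The bound in $X$ follows by summing (3.2) over $k\ge0$ and $l>l_0$.

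For these $l$, we also have $[f_{kl}]_{p',\infty}\lesssim L^{-1/p'}\|c^{kl}\|_{p',p}$. Hence $[f-F]_{p',\infty}\lesssim L^{-\theta}\|f\|_{\mathcal B}$ by (3.1). Passing from $p'$ to $2$ costs a factor $L^{(1/p'-1/2)_+}$. ∎

**Lemma 3.2.** *Suppose that*
$$
\|f\|_X+\varepsilon\|f\|_{\mathcal B}\le1. \tag{3.3}
$$
*(i) For $\tau\ge1$ and $0\le\beta\le1$,*
$$
\|c^{kl}\|_{\ell^\tau}\lesssim\varepsilon^{-\beta}2^{kd\chi+l\chi'}, \tag{3.4}
$$
*where $\chi=\max\{\frac1\tau-a\beta,\ \frac1\gamma-A\beta\}$ and $\chi'=\max\{\frac1\tau-\theta\beta,\ \frac12-A'\beta\}$.*

*(ii) There is $\tau_0>2$, independent of $f$ and $\varepsilon$, such that $[F]_{\tau_0,\infty}\lesssim M^{1/\gamma}$.*

*Proof.* **Case (i):** Put $1/\alpha=1/\gamma-\beta(A-a)$ and $1/\alpha'=1/2-\beta(A'-\theta)$. Hölder's inequality and (3.1) give
$$
\|c^{kl}\|_{\alpha',\alpha}\lesssim\varepsilon^{-\beta}2^{kd(1/\gamma-A\beta)+l(1/2-A'\beta)}.
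$$
Passing to $\ell^\tau$ costs a factor $C2^{kd(1/\tau-1/\alpha)_++l(1/\tau-1/\alpha')_+}$.

**Case (ii):** Summing (3.2) in $k$ gives
$$
\sum_k\|f_{kl}\|_{L^2(L^\infty)}\lesssim(\varepsilon^{-1}2^{-lb})^{1/(\gamma A)}=M^{1/\gamma}2^{-lb/(\gamma A)}.
$$
Passing to $L^{\tau_0}(L^\infty)$ costs $C2^{l(1/2-1/\tau_0)}$. Choose $0<1/2-1/\tau_0<b/(\gamma A)$ and sum in $l$. ∎

## 4. Optimal collocation

### 4.1. Optimal number of points

**Theorem 4.1.** *There is $K_0$ such that the following hold for every fixed $K\ge K_0$ as $\varepsilon\to0$.*

*(i) For product sets, $m_K^\otimes(\varepsilon)\asymp\varepsilon^{-1/\min\{a,A\}-1/b}$.*

*(ii) If $\kappa\ne0$ or $\nu_1>\nu_2$, then $m_K(\varepsilon)\asymp\varepsilon^{-\nu}$.*

*(iii) If $\kappa=0$ and $\nu_1\le\nu_2$, then*
$$
\varepsilon^{-\nu}\lesssim m_K(\varepsilon)\lesssim\varepsilon^{-\nu}|\log\varepsilon|^3.
$$
*If in addition $p'\le2$ and $q>p$, then $m_K(\varepsilon)\gtrsim\varepsilon^{-\nu}|\log\varepsilon|^{(1/p-1/q)/a}$.*

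**Proof of upper bounds.** We use [2, Lemma 6.1]. On a uniform dyadic interpolation grid with $n$ points, each of $\|\varphi\|_{L^\gamma}$ and $(\frac1n\sum_i|\varphi(x_i)|^\gamma)^{1/\gamma}$ is at most a constant times the sum of the other and $n^{-\min\{a,A\}}\|\varphi\|_E$.

Apply this to each $f(\cdot,t_j)$ with $n\asymp\varepsilon^{-1/\min\{a,A\}}$. Together with Lemma 3.1, this proves the upper bound in (i). If $p\le\gamma$, then $A\le a$ and $\nu_1>\nu_2$, so it also proves the upper bound in (ii). The case $p>\gamma$ is Theorem 5.2.

**Proof of lower bounds.** Fix a consistent rule with $m$ sites. Constants may now depend on $K$.

Let $n\ge1$, $0<\mu\le1$ and $h=(\mu/n)^{1/d}$. Given at most $n$ points of $\overline\Omega$, mollify the indicator of their $2h$-neighborhood at scale $h$. The resulting function $0\le\varphi\le1$ equals one within distance $h$ of the points. Its support has measure $\lesssim\mu$, and
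$$
\omega_r(\varphi,t)_{L^p}\lesssim\mu^{1/p}\min\{1,(t/h)^r\}.
$$
Viewed as a time-independent function, it satisfies
$$
\|\varphi\|_{\mathcal B}\lesssim\mu^{1/p}h^{-s}=n^a\mu^{1/\gamma-A},\qquad \Lambda(\varphi)\lesssim\mu^{1/\gamma}\big(1+\varepsilon n^a\mu^{-A}\big), \tag{4.1}
$$
the second bound by (E).

For a set $S$ of sites, put
$$
\Phi(S)=\sum_j\Big(\sum_{i\in S}w_{ij}\Big)^\rho,\qquad W(S)=\sum_j\sum_{i\in S}w_{ij}^\rho.
$$
On disjoint sets, $W$ is additive and $\Phi$ is superadditive. Moreover,
$$
W(S)\le\Phi(S)\le|S|^{\rho-1}W(S). \tag{4.2}
$$
Let $S_{\rm all}$ be the set of all sites. Applying (E) to $f=1$ gives $\Phi(S_{\rm all})\lesssim1$.

**Step 1: spatial positions.** Suppose the sites have at most $n$ distinct spatial positions. Take $\varphi$ for these positions, with $\mu$ a small constant. Then $1-\varphi$ vanishes at all sites, $\|1-\varphi\|_Y\gtrsim1$, and $\|1-\varphi\|_{\mathcal B}\lesssim n^a$. By (R), $n\gtrsim\varepsilon^{-1/a}$. In particular, $m\gtrsim\varepsilon^{-1/a}$.

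**Step 2: the weights are small.** Use (4.1) with $n=1$ and $\mu=1/M$. The set $S$ of sites lying over any ball of radius $M^{-1/d}$ satisfies $W(S)\le\Phi(S)\lesssim M^{-\rho}$. Covering $\overline\Omega$ by $O(M)$ balls gives
$$
W(S_{\rm all})\lesssim M^{1-\rho}. \tag{4.3}
$$

**Step 3: the groups must resolve time.** Divide $(0,1)$ into $N=\lfloor c_0\varepsilon^{-1/b}\rfloor$ equal open intervals $J$. Let $S_J$ be the set of sites with time coordinate in $J$. We claim that, for small $c_0$, every family $\mathcal J$ of at least $N/2$ intervals satisfies
$$
\sum_{J\in\mathcal J}\Phi(S_J)\gtrsim1. \tag{4.4}
$$

For $\mathcal A\subset\mathcal J$, let $\psi_{\mathcal A}(t)$ be a sum of rescaled copies of a fixed smooth bump with values in $[0,1]$, one supported in each $J\in\mathcal A$. Then
$$
\|\psi_{\mathcal A}\|_Y^2=c\frac{|\mathcal A|}N,\qquad \|\psi_{\mathcal A}\|_{\mathcal B}\lesssim\Big(\frac{|\mathcal A|}N\Big)^{1/p'}N^\theta,\qquad \Lambda(\psi_{\mathcal A})^2\le\Phi\Big(\bigcup_{J\in\mathcal A}S_J\Big).
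$$
If $p'\le2$, take $\mathcal A=\{J\}$. The remainder in (R) is $\lesssim c_0^bN^{-1/2}$, so
$$
\Phi(S_J)\gtrsim1/N\quad\text{for every }J. \tag{4.5}
$$

If $p'>2$, put each $J\in\mathcal J$ into $\mathcal A$ independently with probability $\delta$. Independent nonnegative variables $U_J$ satisfy the Rosenthal-type inequality (compare [12])
$$
\mathbb E\Big(\sum_JU_J\Big)^\rho\le\sum_J\mathbb EU_J^\rho+\Big(\sum_J\mathbb EU_J\Big)^\rho.
$$
Indeed, $(\sum U_J)^\rho\le\sum_JU_J\big(U_J^{\rho-1}+(\sum_{J'\ne J}U_{J'})^{\rho-1}\big)$, and one applies independence and Jensen's inequality.

Use this for each $j$ with $U_J=\mathbf 1_{J\in\mathcal A}\sum_{i\in S_J}w_{ij}$. Squaring (R) and taking expectations yields
$$
\delta\lesssim\delta\sum_{J\in\mathcal J}\Phi(S_J)+\delta^\rho\,\Phi(S_{\rm all})+c_0^{2b}.
$$
Since $\rho>1$, choosing first $\delta$ and then $c_0$ small proves (4.4).

By (4.4), more than $N/2$ intervals contain sites. With Step 1, a product set therefore needs $\gtrsim\varepsilon^{-1/a-1/b}$ points.

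**Step 4: the exponent $\nu_1$.** Call $J$ *light* if $|S_J|\le2m/N$. At least half of the intervals are light. By (4.2)–(4.4),
$$
1\lesssim\sum_{J\text{ light}}\Phi(S_J)\le(2m/N)^{\rho-1}W(S_{\rm all})\lesssim\Big(\frac m{NM}\Big)^{\rho-1}.
$$
Thus $m\gtrsim NM\asymp\varepsilon^{-\nu_1}$. This also completes (i).

**Step 5: the exponent $\nu_2$.** By (4.4), some light $J$ has $\Phi(S_J)\gtrsim1/N$. Apply (4.1) to the spatial positions of $S_J$, with $n=2m/N\ge1$ and $\mu=\eta N^{-\gamma/2}$. This gives
$$
1\lesssim\eta^{1/\gamma}(1+\varepsilon n^a\mu^{-A}).
$$
For a small constant $\eta$ we obtain $n\gtrsim\varepsilon^{-1/a}N^{-\xi/2}$, that is, $m\gtrsim\varepsilon^{-1/a}N^\kappa$. With Step 1, $m\gtrsim\varepsilon^{-\nu_2}$.

**Step 6: the logarithm.** Let $\kappa=0$, so that $\gamma A=2a$, and let $p'\le2$. Put $R=\lfloor\log_4N\rfloor$. For $1\le k\le R$, choose disjoint families of $\lfloor4^{-k}N\rfloor$ light intervals. The corresponding sets of sites $S_k$ satisfy $|S_k|\le n_k:=2m4^{-k}$ and, by (4.5), $\Phi(S_k)\gtrsim4^{-k}$.

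Take $\varphi_k$ for $S_k$ with $\mu_k=\eta R^{\gamma/2-1}2^{-k\gamma}$, and set $\varphi=\sum_k2^k\varphi_k$. Superadditivity and the bound $\varphi\le2\max_k2^k\mathbf 1_{\operatorname{supp}\varphi_k}$ give
$$
\Lambda(\varphi)^2\ge\sum_k4^k\Phi(S_k)\gtrsim R,\qquad \|\varphi\|_X\lesssim\eta^{1/\gamma}R^{1/2}.
$$
The numbers $2^kn_k^a\mu_k^{1/\gamma-A}$ all equal $C_\eta m^aR^{1/2-1/p}$. The scales $(\mu_k/n_k)^{1/d}$ form a geometric progression with ratio $2^{(2-\gamma)/d}$. Summing the bounds on the moduli therefore gives $\|\varphi\|_{\mathcal B}\lesssim C_\eta m^aR^{1/2-1/p+1/q}$. For small $\eta$, (E) forces $\varepsilon m^a\gtrsim R^{1/p-1/q}$. ∎

### 4.2. Concluding remarks on the rates

If $p>\gamma$, then $A>a$ and $\kappa<1$, so $\nu<1/a+1/b$. Hence **tensor grids are order optimal if and only if $p\le\gamma$.**

For comparison, Smolyak's algorithm [7, 14] recovers the unit ball of $\mathcal B$ in $X$ from $\varepsilon^{-\nu_0}$ samples up to logarithms, where $\nu_0=\max\{1/a,1/A,1/b\}$. Indeed, the mixed differences of piecewise polynomial interpolants have $X$ norm $\lesssim2^{-kd\min\{a,A\}-lb}$, and those with $kd+l\le n$ use $O(n2^n)$ samples. The function in Step 1 shows that any recovery method in $Y$ needs $\gtrsim\varepsilon^{-1/a}$ samples.

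Since $\nu_1>\max\{1/A,1/b\}$, **a loss of the form (2.1) can be consistent at the exponent of optimal recovery if and only if**
$$
\kappa\le0\qquad\text{and}\qquad\frac1A+\frac1b\le\frac1a.
$$

Each term of (1.4) can dominate. The table gives the exponents of $1/\varepsilon$ for $d=3$, $s=2$ and $p'=2$.

| $p$ | $\theta$ | Tensor grid | Best rule, $\nu$ | Optimal recovery |
|---|---|---|---|---|
| $2$ | $1$ | $2.5$ | $2$ | $1.5$ |
| $2$ | $4$ | $1.75$ | $1.525$ | $1.5$ |
| $\infty$ | $2$ | $2$ | $1.5$ | $1.5$ |

## 5. Norm discretization

### 5.1. Random points on time levels

Let $p>\gamma$. Draw independent uniform points $x_{ij}\in\Omega$ for $1\le i\le n$ and $1\le j\le L$. Put $m=nL$ and
$$
\Lambda(f)=\Bigg[\frac1L\sum_{j=1}^L\Bigg(\frac1n\sum_{i=1}^n|f(x_{ij},t_j)|^\gamma\Bigg)^{\rho}\Bigg]^{1/2}. \tag{5.1}
$$
For a function $G$ and $\lambda>0$, let $\pi_j$ be the measure of $\{x:|G(x,t_j)|>\lambda\}$. Let $\hat\pi_j$ be the fraction of $x_{1j},\dots,x_{nj}$ lying in this set. Define
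$$
Z_j(G,\lambda)=n\max\{\hat\pi_j-2\pi_j,\ \pi_j/2-\hat\pi_j\}.
$$

**Lemma 5.1.** *Fix $\lambda$ and a finite family $\mathcal N$ of functions. With probability at least $1-1/L$, all $G\in\mathcal N$ and all nonempty $S\subset\{1,\dots,L\}$ satisfy*
$$
\sum_{j\in S}Z_j(G,\lambda)\le\log|\mathcal N|+2|S|\log(4eL/|S|).
$$

*Proof.* The binomial variable $n\hat\pi_j$ satisfies $\mathbb Ee^{n\hat\pi_j}\le e^{2n\pi_j}$ and $\mathbb Ee^{-n\hat\pi_j}\le e^{-n\pi_j/2}$. Hence $\mathbb Ee^{Z_j}\le2$. By independence, Markov's inequality and a union bound, the probability of failure is at most
$$
\sum_{\sigma=1}^L\binom L\sigma2^\sigma(4eL/\sigma)^{-2\sigma}\le\sum_{\sigma=1}^L2^{-\sigma}(4eL/\sigma)^{-\sigma}\le1/L.\qquad∎
$$

**Theorem 5.2.** *Let $n=\lceil\Gamma\varepsilon^{-\nu}/L\rceil$, with $\varepsilon^{-\nu}$ replaced by $\varepsilon^{-\nu}|\log\varepsilon|^3$ in case (iii) of Theorem 4.1. If the constant $\Gamma$ is large enough, then with probability tending to one as $\varepsilon\to0$, all $f\in\mathcal B$ satisfy*
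$$
\|f\|_X\lesssim\Lambda(f)+\varepsilon\|f\|_{\mathcal B},\qquad \Lambda(f)\lesssim\|f\|_X+\varepsilon\|f\|_{\mathcal B}.
$$

*Proof.* We choose a small $\delta$ first, then a large $\Gamma$, and then a small $\varepsilon$. Implicit constants may depend on $\delta$ but not on $\Gamma$.

**Step 1: level sets.** Let $f$ satisfy (3.3), so that $\sup|F|\le C/\varepsilon$. Let $\lambda$ run through the $O(\log L)$ numbers $2^i\delta\le C/\varepsilon$ with $i\ge0$. Lemma A.1 provides deterministic finite families $\mathcal N_\lambda$, independent of $f$, and $F_\lambda\in\mathcal N_\lambda$ with $\sup|F-F_\lambda|\le\lambda/2$. Since
$$
\{|F|>2\lambda\}\subset\{|F_\lambda|>\lambda\}\subset\{|F|>\lambda/2\},
$$
we have pointwise, with an absolute constant $C$,
$$
\sum_\lambda\lambda^\gamma\mathbf 1_{|F_\lambda|>\lambda}\le C|F|^\gamma,\qquad |F|^\gamma\le C\Big(\delta^\gamma+\sum_\lambda\lambda^\gamma\mathbf 1_{|F_\lambda|>\lambda}\Big).
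$$
Put $y_j^\lambda=Z_j(F_\lambda,\lambda)_+/n\in[0,1]$. Then $\hat\pi_j\le2\pi_j+y_j^\lambda$ and $\pi_j\le2\hat\pi_j+2y_j^\lambda$. Average the pointwise inequalities on each time level, and take the normalized $\ell^\rho$ norm in $j$. This gives, again with an absolute constant,
$$
\Lambda(F)^\gamma\le C\big([F]_{2,\gamma}^\gamma+\delta^\gamma+\mathcal E\big),\qquad [F]_{2,\gamma}^\gamma\le C\big(\Lambda(F)^\gamma+\delta^\gamma+\mathcal E\big), \tag{5.2}
$$
where
$$
\mathcal E=\sum_\lambda\lambda^\gamma\Big(\frac1L\sum_j(y_j^\lambda)^\rho\Big)^{1/\rho}.
$$

**Step 2: rearrangement.** Suppose that, for all $f$, $\lambda$ and nonempty $S$,
$$
\sum_{j\in S}Z_j(F_\lambda,\lambda)\lesssim H_\lambda(|S|)+|S|\log(4eL/|S|). \tag{5.3}
$$
By Lemma 5.1, this holds with $H_\lambda=\log|\mathcal N_\lambda|$ with probability $1-O(L^{-1}\log L)$.

Applying (5.3) to the $\sigma$ largest terms shows that the $\sigma$-th largest of the $y_j^\lambda$ is
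$$
\lesssim\min\Big\{1,\frac{H_\lambda(\sigma)}{n\sigma}\Big\}+\frac{\log(4eL/\sigma)}n.
$$
Moreover, $y_j^\lambda=0$ unless $\sup|F(\cdot,t_j)|>\lambda/2$. By Lemma 3.2(ii), the fraction of such $j$ is at most $\alpha_\lambda=\min\{1,C(M^{1/\gamma}/\lambda)^{\tau_0}\}$. Since $\tau_0>2$, the logarithmic terms contribute to $\mathcal E$ at most
$$
\frac Cn\sum_\lambda\lambda^\gamma\alpha_\lambda^{1/\rho}\log(e/\alpha_\lambda)\lesssim\frac Mn\lesssim\frac1\Gamma.
$$
Therefore
$$
\mathcal E\lesssim\frac1\Gamma+\sum_\lambda T_\lambda,\qquad T_\lambda=\Bigg(\frac{\lambda^2}L\sum_{\sigma\ge1}\min\Big\{1,\frac{H_\lambda(\sigma)}{n\sigma}\Big\}^\rho\Bigg)^{1/\rho}.
$$
If $H_\lambda$ does not depend on $\sigma$, then $\sum_\sigma\min\{1,z/\sigma\}^\rho\lesssim\min\{z,z^\rho\}$ gives
$$
T_\lambda\lesssim\min\big\{(\lambda^2H_\lambda/m)^{1/\rho},\ \lambda^\gamma L^{1-\gamma/2}H_\lambda/m\big\}. \tag{5.4}
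$$

**Step 3: the bound $\sum_\lambda T_\lambda\lesssim\Gamma^{-1/\rho}$.**

*Case $\nu_1>\nu_2$.* Insert Lemma A.1(i) into (5.4). Use the first entry for $\lambda\le\sqrt L$ and the second for $\lambda>\sqrt L$. Since $\zeta>\gamma$, we obtain $\sum_\lambda T_\lambda\lesssim\varepsilon^{\eta/\rho}\log L$, which tends to zero.

*Case $\nu_1\le\nu_2$, $\kappa\le0$.* Here $\nu=1/a$. By Lemma A.1(ii),
$$
T_\lambda^\rho\lesssim\varepsilon^{-1/a}m^{-1}\lambda^{2-\zeta}\log(2+\lambda).
$$
For $\kappa<0$ we have $\zeta>2$, and summing in $\lambda$ gives the claim. For $\kappa=0$ we have $\zeta=2$, and the sum is $\lesssim\Gamma^{-1/\rho}(\log L)^{1-2/\rho}\lesssim\Gamma^{-1/\rho}$.

*Case $\nu_1\le\nu_2$, $\kappa>0$.* Here $\gamma<\xi<2$. With $D_\lambda=\varepsilon^{-1/a}\lambda^{-\xi}$ and $\bar\lambda=\lambda/\sqrt L$,
$$
D_\lambda/n\asymp\Gamma^{-1}\bar\lambda^{-\xi}. \tag{5.5}
$$
We improve (5.3) to
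$$
H_\lambda(\sigma)=D_\lambda\log(2\sigma)\log(2+\bar\lambda). \tag{5.6}
$$
If $\sigma>L^{1/10}$ or $\lambda>L^{3/5}$, this follows from Lemma A.1(ii), since $\log(2+\lambda)\lesssim\log L$.

For the remaining range, let $k_*$ be least with $2^{k_*d}\ge nL^{1/5}$. Let $U$ be a union of $D\ge1$ dyadic cubes of side $2^{-k_*}$, and let $1\le|S|\le L^{1/10}$. The number of points $x_{ij}\in U$ with $j\in S$ is binomial with mean $n|S||U|\le DL^{-1/10}$. It exceeds any $z\ge eD$ with probability at most $L^{-z/10}$.

There are at most $L^{C(D+|S|)}$ pairs $(U,S)$ of the given sizes. Take $z=C'(D+|S|)$ with $C'$ large. As in the usual argument for random expanders, a union bound shows that, with probability $1-O(L^{-2})$, all such pairs satisfy
$$
\#\{(i,j):j\in S,\ x_{ij}\in U\}\le C'(D+|S|). \tag{5.7}
$$

For $\lambda\le L^{3/5}$, (5.5) gives $\lambda^\gamma D_\lambda/n\gtrsim\Gamma^{-1}L^{2/5}$. Thus Lemma A.1(iii) applies for small $\varepsilon$. It gives $G'\in\mathcal N'_\lambda$ that agrees with $F_\lambda$ outside $U\times[0,1]$, where $U$ consists of $\lesssim D_\lambda$ cubes. Hence
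$$
Z_j(F_\lambda,\lambda)\le Z_j(G',\lambda)+\#\{i:x_{ij}\in U\}+2n|U|.
$$
Sum over $j\in S$, and use (5.7) and Lemma 5.1 for $\mathcal N'_\lambda$. This proves that (5.3) holds with (5.6), with probability tending to one.

Now fix $1<\tau<\min\{\rho,2/\xi\}$. In $T_\lambda$, bound $\min\{1,z\}^\rho$ by $z^\tau$ if $\bar\lambda\le1$, and by $z^\rho$ otherwise. Both series in $\sigma$ converge. By (5.5),
$$
\sum_\lambda T_\lambda\lesssim\sum_{\bar\lambda\le1}\big(\Gamma^{-\tau}\bar\lambda^{2-\tau\xi}\big)^{1/\rho}+\sum_{\bar\lambda>1}\Gamma^{-1}\bar\lambda^{\gamma-\xi}\log(2+\bar\lambda)\lesssim\Gamma^{-1/\rho}.
$$

**Step 4: conclusion.** Choose $\Gamma$ so that $\mathcal E\le\delta^\gamma$. We have $\Lambda(f-F)\le[f-F]_{2,\infty}$. By (5.2), Lemma 3.1 and homogeneity, every $f\in\mathcal B$ satisfies
$$
\|f\|_X\le C_0\big(\Lambda(f)+\varepsilon\|f\|_{\mathcal B}+\delta\|f\|_X\big),\qquad \Lambda(f)\le C_0\big(\|f\|_X+\varepsilon\|f\|_{\mathcal B}\big),
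$$
where $C_0$ is independent of $\delta\le1$. Take $\delta=1/(2C_0)$. ∎

### 5.2. Error control

Let $V=L^2(0,1;H^1(\Omega))\cap H^1(0,1;H^{-1}(\Omega))$, and let $u\in V$ solve (1.1). Call $v\in V$ *admissible* if it has the same boundary and initial values as $u$ and $\|\mathcal Rv\|_{\mathcal B}\le1$.

The heat operator with zero boundary and initial values is an isomorphism onto $Y$ [10]. Hence $\|u-v\|_V\asymp\|\mathcal Rv\|_Y$, and every function in the unit ball of $\mathcal B$ is the residual of an admissible $v$.

**Proposition 5.3.** *If $\Lambda$ is $(K,\varepsilon)$-consistent, then $\|u-v\|_V\lesssim K(\Lambda(\mathcal Rv)+\varepsilon)$ for admissible $v$. Moreover, there is $K'=K'(K)$ such that admissible $v,w$ satisfy*
$$
\Lambda(\mathcal Rv)\le\Lambda(\mathcal Rw)\quad\Longrightarrow\quad\|u-v\|_V\le K'\big(\|\mathcal Rw\|_X+\varepsilon\big). \tag{5.8}
$$
*Conversely, if a nonzero loss (2.1) satisfies (5.8), then $\Lambda/\Lambda(1)$ is $(CK',\varepsilon)$-consistent.*

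*Proof.* The direct statements follow from (R) and (E).

For the converse, normalize $\Lambda(1)=1$. Then $\Lambda(\phi)\le\sup|\phi|\le C_1\|\phi\|_{\mathcal B}$ with $C_1\ge1$. If $\|\phi\|_{\mathcal B}=1/C_1$, then $\phi$ and the constant function $\Lambda(\phi)$ are admissible residuals with equal loss. Applying (5.8) in both orders gives (R) and (E) for $\phi$. Homogeneity extends them to $\mathcal B$. ∎

Outside case (iii) of Theorem 4.1, the best remainder in (5.8) with $m$ sites therefore has exact order $m^{-1/\nu}$.

## 6. Conclusion

For $p\le\gamma$, no choice of points, weights or groups improves the order of the tensor-grid loss of [11]. For $p>\gamma$, replacing $x_i$ in (1.2) by independent points $x_{ij}$ improves the exponent to the best possible value (1.4). These results concern the interior term of the loss with $\gamma$ fixed; the boundary and initial terms are not treated. The exact power of the logarithm in Theorem 4.1(iii) remains open.

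## Appendix A. Nets in the uniform norm

Let $p>\gamma$ and $\delta\le\lambda\lesssim1/\varepsilon$. Constants may depend on $\delta$.

**Lemma A.1.** *There is a finite family $\mathcal N_\lambda$ that contains a function within uniform distance $\lambda/2$ of $F=P'_{l_0}f$ for every $f$ satisfying (3.3), with the following properties.*

*(i) If $\nu_1>\nu_2$, then $\log|\mathcal N_\lambda|\lesssim N\lambda^{-\zeta}$, where $\zeta>\gamma$ and $\eta>0$ are constants and $NL^{(1-\zeta/2)_+}\lesssim\varepsilon^{-\nu+\eta}$.*

*(ii) If $\nu_1\le\nu_2$, then $\log|\mathcal N_\lambda|\lesssim D_\lambda\log(2+\lambda)$, where $D_\lambda=\varepsilon^{-1/a}\lambda^{-\zeta}$. Here $\zeta=\xi$ if $\kappa\ge0$, and $\zeta>2$ is a constant if $\kappa<0$.*

*(iii) Suppose $\nu_1\le\nu_2$, $\kappa>0$ and $2^{k_*d}\le L^{-1/10}\lambda^\gamma D_\lambda$. Then there is a family $\mathcal N'_\lambda$ with $\log|\mathcal N'_\lambda|\lesssim D_\lambda$ such that each $G\in\mathcal N_\lambda$ agrees with some $G'\in\mathcal N'_\lambda$ outside $U\times[0,1]$. The set $U$ is a union of $\lesssim D_\lambda$ dyadic cubes of side $2^{-k_*}$.*

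*Proof.* We use the standard count behind the entropy estimates in [13]. Round the entries of $c^{kl}$ toward zero to multiples of $h_{kl}$. This changes $f_{kl}$ by at most $h_{kl}$.

If $\|c^{kl}/h_{kl}\|_{\ell^\tau}^\tau\le D_{kl}$ for some $\tau\ge1$, the resulting integer array has $\ell^1$ norm at most $D_{kl}$. In dimension $Q$ there are at most $\binom{2Q+\lfloor D_{kl}\rfloor}{\lfloor D_{kl}\rfloor}$ such arrays. So the rounded block has at most $D_{kl}$ nonzero coefficients, and the logarithm of the number of outcomes is
$$
\lesssim D_{kl}\log(2+2^{kd+l}/D_{kl}). \tag{A.1}
$$
Only levels $l\le l_0$ occur in $F$. We also note that, when $\beta=1/(a\tau)$, the exponents in (3.4) are
$$
\chi=\frac{(1-\xi/\tau)_+}\gamma,\qquad \tau\chi'=\max\Big\{1-\frac\theta a,\ \frac\tau2-\frac{A'}a\Big\}. \tag{A.2}
$$

**Case (i):** Suppose first that $\kappa<b/A$. Take $\tau=\zeta=\max\{1/a,\min\{\xi,2\}\}$ and $\beta=1/(a\zeta)\le1$. Then $\gamma<\zeta\le\xi$ and $(1-\zeta/2)_+=\kappa_+$. Either $\zeta\le2$ or $\zeta=1/a$. Since $A'>1/2$, in both cases (A.2) gives $\chi=0$ and $\zeta\chi'\le(1-b/a)_+$. Hence
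$$
\|c^{kl}\|_{\ell^\zeta}^\zeta\lesssim N_0:=\varepsilon^{-1/a}+L.
$$
Here $N_0L^{\kappa_+}\asymp\varepsilon^{-\nu_2}+\varepsilon^{-(1+\kappa_+)/b}$, and both $\nu_2$ and $(1+\kappa_+)/b$ are smaller than $\nu_1$.

Suppose next that $\kappa\ge b/A$. Then $\xi<2$ and $b/A<1-\gamma/2<\gamma/2$. Take $\tau=\zeta=2$ and $\beta=1/(\gamma A)$. In (3.4) we have $\chi=0$ and $\chi'=1/2-b\beta>0$. Thus $\|c^{kl}\|_{\ell^2}^2\lesssim N_0:=L$, and $1/b<\nu_1$.

In either situation, discard the blocks with $k>C\log L$. By (3.1), this costs at most $\delta/4$ when $C$ is large. There remain $R\lesssim(\log L)^2$ blocks, which we round with $h_{kl}=\lambda/(4R)$. By (A.1), assertion (i) holds with $N=N_0(\log L)^{2\zeta+3}$.

**Case (ii):** First, $b>a$. For $\kappa\le0$ this is immediate from $\nu_1\le\nu_2$. For $\kappa>0$, that inequality reads $b\ge\gamma A^2/(2(A-a))$, and $A^2\ge4a(A-a)$.

Whenever $\chi=1/\tau-a\beta$, estimate (3.4) becomes
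$$
\|c^{kl}/\lambda\|_{\ell^\tau}^\tau\lesssim\lambda^{-\tau}\varepsilon^{-1/a}\big(2^{kd}\varepsilon^{1/a}\big)^{1-a\beta\tau}2^{l\tau\chi'}. \tag{A.3}
$$
We choose two pairs $(\tau,\beta)$ for which $\chi=1/\tau-a\beta$ and $\chi'<0$, and for which $1-a\beta\tau$ has opposite signs.

*If $\kappa<0$:* At $\tau=\max\{2,1/a\}$ we have $\tau<\xi$, and (A.2) gives $\chi'<0$. Both inequalities persist for a slightly larger $\tau=\zeta$, for which $1/(a\zeta)<1$. Take $\beta$ slightly above and slightly below $1/(a\zeta)$. Put $Q_\lambda=\varepsilon^{-1/a}$.

*If $\kappa\ge0$:* Define $\tau$ by $1/\tau=1/\gamma-\beta(A-a)$, so that the two entries of $\chi$ coincide. At $\beta=1/(\gamma A)\in(0,1)$ we have $\tau=\xi\le2$ and $a\beta\tau=1$, and (A.2) gives $\chi'<0$. Since $a\beta\tau$ is strictly increasing in $\beta$, take $\beta$ slightly above and slightly below this value. Put $Q_\lambda=\lambda^\gamma D_\lambda$.

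In both cases the right side of (A.3) equals $D_\lambda(2^{kd}/Q_\lambda)^{1-a\beta\tau}2^{l\tau\chi'}$. In the second case this uses $(\xi-\gamma)a\beta\tau=\tau-\gamma$. Consequently, there is a constant $\eta_0>0$ such that each block satisfies, for one of the two pairs,
$$
\|c^{kl}/\lambda\|_{\ell^\tau}^\tau\lesssim D_\lambda\Theta_{kl}^{\eta_0},\qquad \Theta_{kl}=2^{-l}\min\Big\{\frac{2^{kd}}{Q_\lambda},\frac{Q_\lambda}{2^{kd}}\Big\}.
$$

Choose $\eta>0$ with $\eta(\tau+2)\le\eta_0$ for both pairs. Since $\sum_{k,l}\Theta_{kl}^\eta\lesssim1$, we may round with $h_{kl}=c\lambda\Theta_{kl}^\eta$, where $\sum h_{kl}\le\lambda/2$. We can then take $D_{kl}=CD_\lambda\Theta_{kl}^{2\eta}$.

We have $2^{kd+l}\le Q_\lambda/\Theta_{kl}$, and $Q_\lambda/D_\lambda$ is a fixed positive power of $\lambda$. Therefore (A.1) is
$$
\lesssim D_\lambda\Theta_{kl}^\eta\log(2+\lambda). \tag{A.4}
$$
Let $\mathcal N_\lambda$ consist of all functions obtained by this rounding. Summing (A.4) proves (ii).

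**Case (iii):** Obtain $G'$ from $G$ by keeping only the blocks with $k<k_*$. For these blocks, $\sum\Theta_{kl}^\eta\lesssim L^{-\eta/10}$. This absorbs the factor $\log(2+\lambda)\lesssim\log L$ in (A.4), so $\log|\mathcal N'_\lambda|\lesssim D_\lambda$.

The other blocks have at most $\sum D_{kl}\lesssim D_\lambda$ nonzero coefficients. Each corresponding basis function is supported over a single dyadic cube of side $2^{-k_*}$. Let $U$ be the union of these cubes. ∎

## References

[1] M. Actis, P. Morin and C. Schneider, *On approximation classes for adaptive time-stepping finite element methods*, IMA J. Numer. Anal. 43 (2023).

[2] A. Bonito, R. DeVore, G. Petrova and J. W. Siegel, *Convergence and error control of consistent PINNs for elliptic PDEs*, arXiv:2406.09217.

[3] J. Bourgain, J. Lindenstrauss and V. Milman, *Approximation of zonoids by zonotopes*, Acta Math. 162 (1989).

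[4] F. Dai, A. Prymak, A. Shadrin, V. Temlyakov and S. Tikhonov, *Sampling discretization of integral norms*, arXiv:2001.09320.

[5] F. Dai, A. Prymak, A. Shadrin, V. Temlyakov and S. Tikhonov, *Entropy numbers and Marcinkiewicz-type discretization theorem*, arXiv:2001.10636.

[6] R. DeVore and V. Popov, *Interpolation of Besov spaces*, Trans. Amer. Math. Soc. 305 (1988).

[7] D. Dũng, V. Temlyakov and T. Ullrich, *Hyperbolic Cross Approximation*, Birkhäuser, 2018.

[8] B. Kashin, E. Kosov, I. Limonova and V. Temlyakov, *Sampling discretization and related problems*, J. Complexity 71 (2022).

[9] Yu. Kolomoitsev and S. Tikhonov, *Marcinkiewicz–Zygmund inequalities in quasi-Banach function spaces*, preprint, 2024.

[10] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications I*, Springer, 1972.

[11] S. Mishra and A. Khan, *A priori error analysis of consistent PINNs for parabolic PDEs*, arXiv:2506.17614.

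[12] H. P. Rosenthal, *On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables*, Israel J. Math. 8 (1970).

[13] C. Schütt, *Entropy numbers of diagonal operators between symmetric Banach spaces*, J. Approx. Theory 40 (1984).

[14] S. A. Smolyak, *Quadrature and interpolation formulas for tensor products of certain classes of functions*, Dokl. Akad. Nauk SSSR 148 (1963).

[15] Z. Zhou, X. Chen and S. Teng, *Energy-guided learning for heat equation with noisy source: optimal estimation and generalization bounds*, arXiv:2610.15111.
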